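\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\mathrm{Re}\,}
\begin{document}

\title{Statistics of S-matrix poles with few nonreciprocal elements:\\
how closely the GUE width distribution can be approached}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the distribution of resonance widths for a GOE Hamiltonian
whose time-reversal symmetry is broken by $n$ lossless gyrators, that is,
by an imaginary antisymmetric perturbation of rank $2n$. The perturbation
acts on states orthogonal to $M$ equivalent open channels. The result
holds at the band centre, in the limit of large matrices at fixed $n$ and
$M$, for any transmission coefficient. It never coincides with the GUE
distribution of Fyodorov and Sommers. At vanishing width the ratio of the
two densities is infinite if $2n\le M$. Otherwise it obeys a sharp lower
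bound, equal to $2n/(2n-1)$ for one channel and attained only by ideal
gyrators. On any interval of widths $(0,y_0)$, the least possible $L^1$
distance between the densities behaves as $C/n$ for large $n$, with an
explicit $C>0$.
\end{abstract}

\maketitle

The resonances of an open chaotic system are the poles $E_k-i\Gamma_k/2$
of its scattering matrix. The statistics of their widths depend on
time-reversal symmetry (TRS). Fyodorov and Sommers \cite{FS} modelled a
system without TRS by a matrix from the Gaussian Unitary Ensemble (GUE),
coupled to $M$ equivalent channels with transmission coefficient
$T=2/(1+\tau)$. For the scaled widths $y=\pi\Gamma/\Delta$, where $\Delta$
is the mean level spacing, they found the density
\begin{equation}\label{gue}
\rho_U(y)=\frac{y^{M-1}}{2(M-1)!}\int_{-1}^{1}d\lambda\,
(\tau+\lambda)^M e^{-(\tau+\lambda)y}.
\end{equation}
It passes from the $\chi^2$ law of isolated resonances at $\tau\gg1$ to a
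law with a $y^{-2}$ tail at $\tau=1$. The corresponding density for the
Gaussian Orthogonal Ensemble (GOE) was obtained later \cite{SFT}. Results
for all three pure symmetry classes are reviewed in \cite{Review}.

Ref.~\cite{FS} left open whether the devices which break TRS in microwave
cavities can really be represented by a GUE Hamiltonian. Such devices
\cite{Exp} are often local, and an element acting on a few modes is a
perturbation of low rank. A low-rank model of a one-way waveguide was
found to give resonance spacings close to those of the GUE \cite{Handle}.
Analytical work on partially broken TRS, however, mostly concerns a weak
perturbation of full rank \cite{PM}. There the eigenvector statistics are
known, and with them the widths of isolated resonances \cite{Vec,LBB}. So
is the law of one-channel reflection with absorption \cite{SSF}, which is
related to the widths by the identity used in \cite{FST}. We know of no
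formula for the widths when the perturbation has finite rank, and of no
bound on how well such a perturbation can imitate the GUE.

In this paper we obtain both for the lossless model defined below. We
first derive the width distribution at arbitrary coupling,
eq.~(\ref{main}). From it we deduce three optimal lower bounds on the
departure from eq.~(\ref{gue}). They concern the narrow resonances,
eq.~(\ref{bound}), the variance at weak coupling, eq.~(\ref{var}), and the
integrated difference of the densities, eq.~(\ref{dist}).

Let $H$ be a real symmetric $N\times N$ matrix with density proportional
to $\exp(-\frac N4\mathrm{Tr}H^2)$. The poles are the eigenvalues of
\begin{equation}\label{model}
{\cal H}_{ef}=H+iA-i\gamma\Pi,\qquad A\Pi=0 .
\end{equation}
Here $\gamma>0$, $\Pi$ is a real orthogonal projector of rank $M\ge1$, and
$A$ is real antisymmetric of rank $2n$. In a suitable real basis $A$
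consists of $n$ blocks $a_j\epsilon$, with $a_j>0$ and
$\epsilon=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$. We
call each block a gyrator. Its Cayley transform is a rotation by
$2\arctan a_j$, which for $a_j=1$ is the scattering matrix of an
\emph{ideal} gyrator. We treat the range of $\Pi$ as block number $0$, with
$a_0=\gamma$, and put
\[
g_j=\tfrac12(a_j^{-1}+a_j),\qquad \sigma_j=\tfrac12(a_j^{-1}-a_j),
\qquad g_j^2=1+\sigma_j^2 .
\]
The $d=M+2n$ coordinates of these blocks will be called active. The
numbers $M,n,a_0,\dots,a_n$ stay fixed as $N\to\infty$. Sums and products
over $j$ run from $1$ to $n$ unless stated otherwise.

We work with the eigenvalues $z=x+i\eta$ of
$X={\cal H}_{ef}^\dagger=H+iB$, where $B=\gamma\Pi+A$ is real. At the band
centre $\tau=g_0$ \cite{FS}, $\Delta=\pi/N$ and $y=2N\eta$. If $R_N(z)$ is
the mean density of these eigenvalues in the plane, the width distribution
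is
\begin{equation}\label{def}
\rho(y)=\lim_{N\to\infty}\frac{\pi}{2N^2}\,
R_N\Bigl(x+\frac{iy}{2N}\Bigr),\qquad y>0,\quad x=O(1/N).
\end{equation}
The existence of the limit is part of what we prove.

We count eigenvalues through their eigenvectors, an idea familiar from
other non-Hermitian ensembles \cite{Defl}. For $0<\eta<\gamma$ no
eigenvector is proportional to a real vector $v$, since that would require
$Bv=\eta v$. Up to a phase, a unit eigenvector is therefore
\[
v=ce_1+ise_2,\qquad c\ge s>0,\qquad c^2+s^2=1,
\]
with real orthonormal $e_1,e_2$. As in \cite{Vec,LBB} we describe it by its
phase rigidity $r$, or equivalently by $K\ge1$:
\[
r=v^Tv=c^2-s^2,\qquad K=\frac1{2cs}=(1-r^2)^{-1/2}.
\]
The unit vector $w=se_1-ice_2=K(\bar v-rv)$ is orthogonal to $v$; a bar
denotes complex conjugation. Let $P$ project onto the complement of
$e_1,e_2$. The equation $Xv=zv$ reads
\begin{equation}\label{eig}
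(H-x)e_1=\frac sc(B-\eta)e_2,\qquad (H-x)e_2=-\frac cs(B-\eta)e_1 .
\end{equation}
It is compatible with the symmetry of $H$ exactly when
$\eta=\gamma v^\dagger\Pi v$. It fixes two rows of $H$ and leaves the
independent GOE block $PHP$ free.

Eigenvectors are the zeros of the Gaussian field $(1-vv^\dagger)Xv$ on
complex projective space. We use the Kac--Rice formula \cite{AW}. For a
smooth Gaussian field whose value at each point is nondegenerate, it
states that the zeros are almost surely simple, and that their mean
weighted number is the integral of the density of the field at zero times
the conditional mean of the weight times the absolute Jacobian. Here the
Jacobian is $|D|^2$, where $D$ is the determinant of $X-z$ compressed to
$v^\perp$. With $H_{ab}=e_a^THe_b$ we have
\[
v^\dagger Hv=c^2H_{11}+s^2H_{22},\qquad
w^\dagger Hv=cs(H_{11}-H_{22})+iH_{12},\qquad
PHv=cPHe_1+isPHe_2 .
\]
This linear map of $2N-1$ real variables has absolute determinant
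$(2K)^{1-N}\ne0$, so the field is nondegenerate.

The projective space has volume $\pi^{N-1}/(N-1)!$. For a uniformly chosen
$v$ the frame $(e_1,e_2)$ is uniform. Independently of it, the singular
values $(c,s)$ of the real matrix $(\re v,\mathrm{Im}\,v)$ have density
proportional to $(c^2-s^2)(cs)^{N-2}$ on the unit circle. Thus $K$ has
density $(N-1)K^{-N}$, and
\begin{equation}\label{KR}
R_N(z)=C_N\int_1^\infty\frac{dK}{K}
\Bigl\langle\delta(\eta-\gamma v^\dagger\Pi v)\,e^{-{\cal S}}\,|D|^2\Bigr\rangle,
\qquad
C_N=\frac{N^{N-1/2}}{2\sqrt{2\pi}\,(N-2)!}\sim\frac{Ne^N}{4\pi}.
\end{equation}
The average is over the frame and $PHP$, and
\[
{\cal S}=\tfrac N2\bigl(|PHe_1|^2+|PHe_2|^2\bigr)
+\tfrac N4\bigl(H_{11}^2+H_{22}^2+2H_{12}^2\bigr)
\]
is evaluated with the help of eq.~(\ref{eig}).

Conjugating the eigenvector equation gives $(H-x)\bar v=i(B-\eta)\bar v$,
and hence $(X-z)w=2iK(B-\eta)\bar v$. In terms of
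$b_1=r\gamma\Pi\bar v+Av$ and $b_2=B\bar v$ we obtain
\[
w^\dagger(X-z)w=2iK^2(\eta r^2-b_1^T\bar v),\qquad
w^\dagger XP=-2iKb_1^TP,\qquad PXw=2iKPb_2 .
\]
Let $G$ be the inverse of $P(X-z)P$ on the range of $P$. The Schur
complement formula then gives
\begin{equation}\label{schur}
D=\frac{iK^2}{N}\,I\,\det G^{-1},\qquad
I=yr^2-2N\,b_1^T(\bar v-2iGb_2).
\end{equation}

We now let $N\to\infty$, beginning with the frame. Let $p,q$ be the active
parts of $\sqrt Ne_1,\sqrt Ne_2$. Their joint density is proportional to
$\det[1-N^{-1}(p,q)^T(p,q)]^{(N-d-3)/2}$ on the set where this $2\times2$
matrix is positive. It tends to the standard Gaussian density and is at
most a constant times $e^{-(|p|^2+|q|^2)/4}$. For fixed $K,p,q$,
eq.~(\ref{eig}) gives $H_{ab}=O(1/N)$ and
\[
2{\cal S}\to (s/c)^2|Bq|^2+(c/s)^2|Bp|^2 .
\]
Let $\zeta_j$ be the part of $\sqrt{2a_jN}\,v$ in block $j$, which has
dimension $d_0=M$ or $d_j=2$. The law of the frame, weighted by
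$e^{-{\cal S}}$, tends to
\begin{equation}\label{bos}
\prod_{j=0}^n\Bigl(\frac{K}{2\pi a_j}\Bigr)^{d_j}
\exp\bigl[-K^2\bigl(g_j|\zeta_j|^2-r\sigma_j\re\zeta_j^T\zeta_j\bigr)\bigr]
\,d^{2d_j}\zeta_j .
\end{equation}
The delta function in eq.~(\ref{KR}) equals $2N\delta(y-|\zeta_0|^2)$.

To average over $PHP$ we use the duality for characteristic polynomials
\cite{BH}, in the following form. Let $H'$ be a GOE block of size $N-2$,
and let $Y_1,Y_2$ be matrices acting on $d$ fixed coordinates. Write
\[
Z=\bigl\langle\det(H'+Y_1-z)\det(H'+Y_2-\bar z)\bigr\rangle
\]
as an integral over anticommuting vectors $\psi_a,\bar\psi_a$, $a=1,2$. Put
$\Psi=(\psi_1,\psi_2,\bar\psi_2,-\bar\psi_1)^T$ and
$\bar\Psi=(\bar\psi_1,\bar\psi_2,-\psi_2,\psi_1)$, and introduce the
$4\times4$ matrix
\[
Q=\begin{pmatrix}\mathbf k&\nu\\ \bar\nu&-\mathbf k\end{pmatrix},\qquad
\mathbf k=\begin{pmatrix}\lambda&\mu\\ \bar\mu&-\lambda\end{pmatrix},\qquad
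k^2=\lambda^2+|\mu|^2 .
\]
Give the real $q_0,\lambda$ and the complex $\mu,\nu$ the density
$(N/\pi)^3e^{-N(q_0^2+k^2+|\nu|^2)}$. Then $\sum_a\bar\psi_aH'\psi_a$ and
$\frac i2\bar\Psi(q_0+Q)\Psi$ are centred Gaussian expressions with the
same variance,
\[
-\frac1N\Bigl[\sum_{a,b}(\bar\psi_a\psi_b)(\bar\psi_b\psi_a)
+2(\bar\psi_1\bar\psi_2)(\psi_1\psi_2)\Bigr],
\]
so one may replace the other in the exponent. Each of the $N-2-d$
coordinates untouched by $Y_1,Y_2$ now contributes the factor
\[
(iq_0+i\lambda-z)(iq_0-i\lambda-\bar z)+|\mu|^2+|\nu|^2 .
\]

The function $|k^2+|\nu|^2-q_0^2|\,e^{-q_0^2-k^2-|\nu|^2}$ is maximal on the
four-sphere $q_0=0$, $k^2+|\nu|^2=1$. It is also maximal at the two
nondegenerate points $q_0=\pm1$, $Q=0$, whose contribution is smaller by a
factor $N^{-2}$. The sphere has area $8\pi^2/3$, and each of its two normal
directions gives $(\pi/2N)^{1/2}$. By Laplace's method,
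\begin{equation}\label{dual}
Z=\tfrac43N^2e^{-N}\Bigl[\bigl\langle e^{-\lambda y}
\det{}^{1/2}{\cal G}^{-1}\bigr\rangle_{S^4}+o(1)\Bigr],\qquad
{\cal G}^{-1}=iQ+\mathrm{diag}(Y_1,Y_2,Y_2^T,Y_1^T).
\end{equation}
The square root is the Pfaffian which equals $1$ at $Y_1=Y_2=0$. Both sides
are polynomials of bounded degree in $Y_1,Y_2$, and the convergence holds
for each coefficient, so eq.~(\ref{dual}) may be differentiated. The
uniform measure on the sphere induces $\frac32k\,dk\,d\lambda$ on
$|\lambda|\le k\le1$.

These limits may be taken under the integral in eq.~(\ref{KR}). Indeed,
${\cal S}\ge\frac N4|He_2|^2$, and $B$ is invertible on the active
coordinates. By eq.~(\ref{eig}), the density of $p,q$ times $e^{-{\cal S}}$
is therefore at most a constant times
\[
\exp\bigl[-\delta\bigl((c/s)^2|p|^2+|q|^2\bigr)\bigr]\le
\exp\Bigl[-\delta'K^2\sum_{j=0}^n|\zeta_j|^2\Bigr]
\]
for large $N$, with $\delta,\delta'>0$ independent of $N$. The matrix $PBP$
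has bounded norm and acts on a real subspace of dimension at most $d$
containing $Pb_1,Pb_2$. By eqs.~(\ref{schur}) and (\ref{dual}), the average
of $e^N|D|^2$ over $PHP$ is thus bounded by a fixed polynomial in $K$ and
the $|\zeta_j|$. Since $|\zeta_0|^2=y>0$, dominated convergence applies.

For fixed $p,q$ the projector $P$ tends to the identity on active vectors.
We therefore need eq.~(\ref{dual}) and its derivatives at $Y_1=iB$,
$Y_2=-iB^T$. By Wick's rule, inserting $G$ or $G^\dagger$ into $Z$ amounts
to inserting ${\cal G}^{11}$ or ${\cal G}^{22}$, where upper indices label
the $4\times4$ structure. Similarly,
\begin{equation}\label{wick}
G_{\alpha\beta}\overline{G_{\alpha'\beta'}}\ \longrightarrow\
{\cal G}^{11}_{\alpha\beta}{\cal G}^{22}_{\beta'\alpha'}
-{\cal G}^{12}_{\alpha\alpha'}{\cal G}^{21}_{\beta'\beta}
-{\cal G}^{13}_{\alpha\beta'}{\cal G}^{31}_{\alpha'\beta}.
\end{equation}
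The matrix ${\cal G}$ is found block by block, by squaring
$(i{\cal G})^{-1}$. For a channel,
$(i{\cal G})^{-1}=Q+\gamma\,\mathrm{diag}(1,-1,-1,1)$ has the square
$2\gamma(\tau+\lambda)$. For a gyrator, $(i{\cal G})^{-1}$ is $Q$ with
$\mathbf k$ replaced by $\mathbf k+a_j\epsilon$, and its square is
$2a_j(\sigma_j+\epsilon\mathbf k)$. Writing $\phi_j=\sigma_j^2+k^2$, we get
\[
\begin{array}{c|cccc}
&\det^{1/2}{\cal G}^{-1}&i{\cal G}^{11}&i{\cal G}^{12}&i{\cal G}^{13}\\ \hline
\text{channel}&2\gamma(\tau+\lambda)&
\dfrac{\lambda+\gamma}{2\gamma(\tau+\lambda)}&
\dfrac{\mu}{2\gamma(\tau+\lambda)}&\dfrac{\nu}{2\gamma(\tau+\lambda)}\\[3mm]
\text{gyrator}&4a_j^2\phi_j&
\dfrac{g_j\lambda+(a_j\sigma_j-k^2)\epsilon}{2a_j\phi_j}&
\dfrac{g_j\mu}{2a_j\phi_j}&\dfrac{\nu(\sigma_j-\lambda\epsilon)}{2a_j\phi_j}
\end{array}
\]
Moreover ${\cal G}^{22}=({\cal G}^{11})^\dagger$, while
${\cal G}^{21},{\cal G}^{31}$ are ${\cal G}^{12},{\cal G}^{13}$ with
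$\mu,\nu$ conjugated.

Put $\omega=\zeta_0^T\zeta_0/y$, $u=y/(\tau+\lambda)$ and
$\xi=r(\tau+\lambda)-\sigma_0\bar\omega$, and define
\[
\Sigma=\sum_j\frac{g_j|\zeta_j|^2}{\phi_j},\qquad
\Xi=\sum_j\frac{g_j\sigma_j\,\zeta_j^T\epsilon\bar\zeta_j}{\phi_j},\qquad
\Theta=\sum_j\frac{\sigma_j\,\zeta_j^T\zeta_j}{\phi_j}.
\]
The sum $\Xi$ is purely imaginary. The three terms of eq.~(\ref{wick}) turn
$|I|^2$ into the nonnegative quantity
\begin{equation}\label{ins}
|\lambda\Sigma+\Xi+ru\xi|^2+(k^2-\lambda^2)(\Sigma+u)(\Sigma+r^2u)
+(1-k^2)|\Theta+ru|^2 .
\end{equation}

It remains to integrate over $\zeta_1,\dots,\zeta_n$. Set
$\beta_j=\sigma_j^2+K^2=K^2(g_j^2-r^2\sigma_j^2)$. The $j$th factor of
eq.~(\ref{bos}) has mass $1/(4a_j^2\beta_j)$. After normalization the two
components of $\zeta_j$ are independent Gaussians, each with mean squared
modulus $g_j/\beta_j$ and mean square $r\sigma_j/\beta_j$. Hence
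$|\zeta_j|^2$, $\zeta_j^T\epsilon\bar\zeta_j$ and $\zeta_j^T\zeta_j$ have the
means $2g_j/\beta_j$, $0$ and $2r\sigma_j/\beta_j$. Their variances are
$2(g_j^2+r^2\sigma_j^2)/\beta_j^2$, $2(g_j^2-r^2\sigma_j^2)/\beta_j^2$ and
$4g_j^2/\beta_j^2$. With
\[
W=\prod_j\frac{\phi_j}{\beta_j},\qquad
V=\sum_j\frac{g_j^2}{\phi_j\beta_j},\qquad
U=\sum_j\frac{\sigma_j^2}{\phi_j\beta_j},
\]
the mean of (\ref{ins}) is $4J_0+uJ_1+u^2J_2$, where
\begin{align}
J_0&=k^2V^2+(1-k^2)r^2U^2+\sum_j\frac{g_j^2}{\phi_j\beta_j}
\Bigl[\frac1{\beta_j}+\frac{\sigma_j^2-k^2}{2K^2\phi_j}\Bigr],\nonumber\\
J_1&=2V\bigl[2\lambda r\,\re\xi+(k^2-\lambda^2)(1+r^2)\bigr]+4(1-k^2)r^2U,
\label{J}\\
J_2&=r^2\bigl(|\xi|^2+1-\lambda^2\bigr).\nonumber
\end{align}
The last sum in $J_0$ collects the variances and is nonnegative.

The prefactors in eqs.~(\ref{def}), (\ref{KR}), (\ref{schur}) and
(\ref{dual}), with the factor $2N$ from the delta function, combine to
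$\frac13K^3dK$. We have proved that \emph{for the model (\ref{model}), with
any $M\ge1$, $n\ge0$ and $\tau\ge1$, the limit (\ref{def}) exists and
equals}
\begin{equation}\label{main}
\begin{split}
\rho(y)=\frac{y^{M-1}}{2(M-1)!}&\int_1^\infty dK\,K^{M+3}\int_0^1k\,dk
\int_{-k}^{k}d\lambda\,(\tau+\lambda)^M\,W\\
&\times\Bigl\langle e^{-\lambda y-yK^2(\tau-r\sigma_0\re\omega)}
\bigl(4J_0+uJ_1+u^2J_2\bigr)\Bigr\rangle_\omega .
\end{split}
\end{equation}
Here $\omega=\hat\zeta^T\hat\zeta$ for a uniformly distributed unit vector
$\hat\zeta\in\mathbb C^M$, and the integrand is nonnegative. The law of
$\omega$ is symmetric, so $\gamma$ enters only through $\tau$.
Eq.~(\ref{main}) is our principal formula.

As a check, take $n=0$, $M=2$ and $\tau=1$. Only $J_2$ survives, and
elementary integrations give $\rho(y)=y^{-3}[y-1+(y+1)e^{-2y}]$. This is
the GOE result of \cite{SFT}, where the width variable is half of ours.

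For the bounds we need one identity. Let $n\ge1$ and
\[
f(t)=\prod_j\bigl[1+\kappa_j(t^2-1)\bigr],\qquad \kappa_j=g_j^{-2}\in(0,1],
\]
so that $W=f(k)/f(K)$. For $k<1<K$ we have
\begin{equation}\label{f}
f(k)\ge k^{2n},\qquad f(K)\le K^{2n},
\end{equation}
with equality only if all gyrators are ideal. Direct differentiation gives
\begin{equation}\label{dW}
\partial_kW=2k[K^2V-(K^2-1)U]W,\qquad
\partial_KW=-2K[k^2V+(1-k^2)U]W .
\end{equation}
It follows that the nonnegative function ${\cal P}=4K^3k^2J_0W$ is a
divergence:
\begin{equation}\label{div}
{\cal P}=2K\,\partial_k(k^3VW)-2\,\partial_K\bigl[(K^2-1)k^2UW\bigr].
\end{equation}
Indeed, the derivatives of $W$ reproduce the first two terms of $J_0$,
because the products $UV$ cancel. The other derivatives give
$4Kk^2W\sum_jg_j^2(\phi_j\beta_j)^{-1}(\frac32-k^2/\phi_j-\sigma_j^2/\beta_j)$,
which reproduces the third term.

At $k=1$ we have $2KVW=-(1/f)'(K)$. Also $U\le\sum_j\beta_j^{-1}$, so the
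square bracket in eq.~(\ref{div}) is at most $\frac12K|(1/f)'(K)|$. This
controls the boundary terms at infinity. Integration gives
\begin{equation}\label{tail}
\int_{K_0}^\infty dK\int_0^1dk\,{\cal P}
=\frac1{f(K_0)}+2(K_0^2-1)\int_0^1k^2UW\big|_{K=K_0}dk\ \ge\ K_0^{-2n}.
\end{equation}
For $K_0>1$ equality holds exactly when all gyrators are ideal. Taking
$K_0=1$ shows that ${\cal P}$ is a probability density. We denote averages
over it by $\langle\cdot\rangle_{\cal P}$.

Consider first the narrow resonances. For fixed parameters,
eq.~(\ref{J}) gives
\begin{equation}\label{maj}
(\tau+\lambda)^MW(4J_0+uJ_1+u^2J_2)\le CK^{-2n-4}(1+yK^2)^2 .
\end{equation}
Here we use $k^2,\sigma_j^2\le\phi_j$ and, when $\tau=1$, the estimate
$J_2=O(1+\lambda)$. If $k\ge\frac12$, $|\lambda|\le\frac14$ and $yK^2$ is
small, the inequality $J_0\ge k^2V^2$ gives a lower bound of the same
order. Finally, $\tau-r\sigma_0\re\omega\ge\tau-|\sigma_0|>0$. As $y\to0$,
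therefore, up to factors bounded above and below,
\begin{equation}\label{expo}
\rho(y)\asymp y^{M-1}\int_1^{y^{-1/2}}K^{M-1-2n}dK\asymp
\begin{cases}
y^{n+M/2-1},&2n<M,\\
y^{M-1}\ln(1/y),&2n=M,\\
y^{M-1},&2n>M.
\end{cases}
\end{equation}
For $n=0$ the term $J_2$ gives the first line as well. Thus $\rho/\rho_U$
diverges at the origin unless the rank of $A$ exceeds the number of
channels.

Now let $2n>M$. By eq.~(\ref{maj}) we may put $y=0$ under the integral in
eq.~(\ref{main}). Expanding $(\tau+\lambda)^M$ gives
\begin{equation}\label{ratio}
\lim_{y\to0}\frac{\rho(y)}{\rho_U(y)}=\sum_lp_l\,\langle K^Mk^l\rangle_{\cal P},
\qquad p_l\propto\binom Ml\frac{\tau^{-l}}{l+1},\qquad\sum_lp_l=1,
\end{equation}
where $l$ runs over the even integers in $[0,M]$. We insert
eq.~(\ref{div}), integrate by parts, and eliminate $V$ with the first of
eqs.~(\ref{dW}). The result is
\begin{equation}\label{mom}
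\begin{split}
\langle K^Mk^l\rangle_{\cal P}={}&1+\Bigl[M-l\int_0^1k^{l+1}f'(k)\,dk\Bigr]
\int_1^\infty\frac{K^{M-1}dK}{f(K)}\\
&+2(M-l)\int_1^\infty dK\int_0^1dk\,K^{M-1}(K^2-1)k^{l+2}UW .
\end{split}
\end{equation}
The last term is nonnegative and vanishes for ideal gyrators. By
eq.~(\ref{f}),
\[
\int_0^1k^{l+1}f'\,dk=1-(l+1)\int_0^1k^lf\,dk\le\frac{2n}{2n+l+1},\qquad
\int_1^\infty\frac{K^{M-1}dK}{f(K)}\ge\frac1{2n-M}.
\]
We conclude that \emph{for $2n>M$, at every coupling and for all strengths
$a_1,\dots,a_n$,}
\begin{equation}\label{bound}
\lim_{y\to0}\frac{\rho(y)}{\rho_U(y)}\ \ge\
\frac{2n}{2n-M}\sum_lp_l\,\frac{2n+1}{2n+1+l}\ >\ 1+\frac M{4n},
\end{equation}
\emph{and the first inequality is an equality if and only if all gyrators
are ideal.} For the second inequality, note that $\sum_llp_l$ equals
$(M-1)/2$ at $\tau=1$ and does not increase with $\tau$. By Jensen's
inequality the middle expression is then at least
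$[(1-2\theta)(1+\theta)]^{-1}>1+\theta$, where $\theta=M/4n$.

For one channel the sharp bound is $2n/(2n-1)$, whatever the transmission
coefficient. A single gyrator thus leaves at least twice as many very
narrow resonances as eq.~(\ref{gue}) predicts. At least eleven are needed
to bring the excess down to five per cent.

Next consider weak coupling, $\tau\to\infty$, with $n\ge1$ and
$a_1,\dots,a_n$ fixed. At fixed $K$ and $\tau y$ the terms $uJ_1$ and
$u^2J_2$ tend to zero. The remaining term is ${\cal P}$ times the density
of
\begin{equation}\label{weak}
\tau y=\tfrac12(1+r)\chi_M^2+\tfrac12(1-r)\tilde\chi_M^2 ,
\end{equation}
where the two $\chi^2$ variables are independent and have $M$ degrees of
freedom each.

All moments converge to those of this mixture. To see this, put
$h=\tau-r\sigma_0\re\omega$. Then $h\ge1/(2\tau)$, $K^2h\ge\tau/2$ and
$|r\tau-\sigma_0\bar\omega|^2\le2\tau h$. For $\tau\ge4$ these imply
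$u(1+|\xi|)\le12yh$ and $|\lambda y|\le yK^2h/2$. Hence eq.~(\ref{maj}) holds
uniformly in $\tau$ with the right side replaced by
$C\tau^MK^{-2n-4}(1+yK^2h)^2$. Moreover
\[
\int_0^\infty\frac{y^{M-1}dy}{(M-1)!}\,(\tau K)^M
\bigl\langle e^{-yK^2h}\bigr\rangle_\omega
=\frac{\tau^M}{(K^2+\sigma_0^2)^{M/2}}\le1 .
\]
The region $K>K_0$ therefore contributes $O(K_0^{-2n})$ to each moment of
$\tau y$, and dominated convergence applies to the rest.

By eq.~(\ref{tail}), $r^2$ exceeds $t$ with probability at least $(1-t)^n$.
Consequently \emph{the relative variance of the widths satisfies}
\begin{equation}\label{var}
\lim_{\tau\to\infty}\frac{\langle y^2\rangle-\langle y\rangle^2}{\langle y\rangle^2}
=\frac{1+\langle r^2\rangle_{\cal P}}{M}\ \ge\ \frac1M\cdot\frac{n+2}{n+1},
\end{equation}
\emph{again with equality exactly for ideal gyrators.} The GUE value is
$1/M$. In the limit of many weak gyrators $f$ becomes an exponential in
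$t^2$, and eq.~(\ref{tail}) reduces to the rigidity distribution known for
the full-rank crossover \cite{LBB}.

Finally we show that the discrepancy is not confined to $y\to0$ or to weak
coupling. Fix $M$, $\tau$ and $0<y_0<\infty$. The relevant parameter is the
total strength $\Lambda=\sum_j\kappa_j\le n$.

Suppose first that $\Lambda\to\infty$. Substitute $K^2=1+t_1/\Lambda$ and
$k^2=1-t_2/\Lambda$. For fixed $t_1,t_2$ we have $W\to e^{-t_1-t_2}$,
$V/\Lambda\to1$ and $J_0/\Lambda^2\to1$, so ${\cal P}\,dK\,dk$ tends to
$e^{-t_1-t_2}dt_1dt_2$. Dominated convergence is justified by the bounds
\[
k^2V\le\Lambda,\qquad U\le\min(V,\Lambda),\qquad J_0\le2(\Lambda+1)V,\qquad
\max(V,\Lambda)\,W\le\Lambda\,e^{-(\Lambda-1)(1-k^2)}K^{-2\Lambda}.
\]
The last of them uses $1+\kappa(K^2-1)\ge K^{2\kappa}$.

The $J_0$ term of eq.~(\ref{main}) is
$y^{M-1}\langle\Phi\rangle_{\cal P}/(M-1)!$, where
\[
\Phi(K,k)=\frac{K^M}2\int_{-1}^1d\lambda\,(\tau+k\lambda)^M
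\bigl\langle e^{-k\lambda y-yK^2h}\bigr\rangle_\omega .
\]
The value $\Phi(1,1)$ gives exactly $\rho_U$, because ${\cal P}$ is
normalized. By the symmetry of $\omega$ the function $\Phi$ is smooth up to
$K=1$, and $|\Phi-\Phi(1,1)|\le CK^M(K^2-k^2)$ for $y\le y_0$. Hence
$\Lambda[\langle\Phi\rangle_{\cal P}-\Phi(1,1)]$ tends to
$\frac12(\partial_K-\partial_k)\Phi(1,1)$. Since
$\langle(\re\omega)^2\rangle=1/(M+1)$, this amounts to adding to the
integrand of eq.~(\ref{gue}) the relative correction
\[
\frac1{2\Lambda}\Bigl[\frac{M\tau}{\tau+\lambda}-(2\tau-\lambda)y
+\frac{(\tau^2-1)y^2}{M+1}\Bigr].
\]
The $J_1$ term adds the relative correction $u(1-\lambda^2)/(2\Lambda)$, and
the $J_2$ term is $O(\Lambda^{-2})$. Thus
$\rho=\rho_U+\Lambda^{-1}\rho_1+o(\Lambda^{-1})$ uniformly on $(0,y_0]$,
where
\begin{equation}\label{corr}
\rho_1(y)=\frac{y^{M-1}}{4(M-1)!}\int_{\tau-1}^{\tau+1}dt\,t^Me^{-ty}
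\Bigl[\tau\Bigl(\frac Mt-y\Bigr)
-(\tau^2-1)\,y\Bigl(\frac1t-\frac y{M+1}\Bigr)\Bigr].
\end{equation}
This function is positive for small $y$.

Suppose instead that $\Lambda$ stays bounded along a sequence of
perturbations. Along a subsequence the measures
$\sum_j\kappa_j\delta_{\kappa_j}$ converge weakly on $[0,1]$ to a measure
$m$. For $k>0$, each of $\ln f$, $U$, $V$ and the last sum in $J_0$ is the
integral of a continuous function of $\kappa$ against these measures. By
Fatou's lemma $\liminf\rho\ge\rho_m$, where $\rho_m$ is eq.~(\ref{main})
evaluated with $m$. We claim that $\liminf_{y\to0}\rho_m/\rho_U>1$.

For $m=0$ this follows from eq.~(\ref{expo}). For $m\ne0$ we have
$f(K)\to\infty$, and eq.~(\ref{div}) and the equality in eq.~(\ref{tail})
remain valid. By Fatou's lemma the right side of eq.~(\ref{ratio}) is a
lower bound for the limit inferior. If
$\int_1^\infty K^{M-1}dK/f(K)$ diverges, eq.~(\ref{tail}) makes the term
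$l=0$ infinite. If it converges, $K^{M+1}|(1/f)'(K)|$ tends to zero along a
sequence. Then eq.~(\ref{mom}) holds and shows that every
$\langle K^Mk^l\rangle_{\cal P}$ exceeds $1$. This proves the claim. Hence
$\int_0^{y_0}|\rho-\rho_U|\,dy$ stays away from zero when $\Lambda$ is
bounded.

We combine the two cases and recall that $\Lambda\le n$, with equality for
ideal gyrators. \emph{For every $M\ge1$, $\tau\ge1$ and $0<y_0<\infty$,}
\begin{equation}\label{dist}
\lim_{n\to\infty}\ n\inf_{a_1,\dots,a_n}\int_0^{y_0}|\rho(y)-\rho_U(y)|\,dy
=\int_0^{y_0}|\rho_1(y)|\,dy>0,
\end{equation}
\emph{and ideal gyrators attain the infimum asymptotically.}

Within the model (\ref{model}) this answers the question raised in
\cite{FS}. No finite number of gyrators reproduces the GUE width
distribution, however their strengths are tuned, and the best accuracy
that $n$ of them can reach is of order $1/n$. The results are proved at
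the band centre, for purely imaginary Hermitian perturbations acting on
states orthogonal to the channels. They do not cover absorbing elements
such as the isolator of \cite{Handle}, or nonreciprocal elements placed in
the leads.

\end{document}
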